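# On the size of the set where constraint qualifications fail to give positive multipliers in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giorgi, Jiménez and Novo obtain positive multipliers for all the objectives at a Pareto minimum from a constraint qualification and the closedness of certain cones. We determine how large the set of Pareto values without such multipliers can be when closedness is dropped. Consider convex problems with $n\ge2$ variables, $p\ge3$ objectives and inequality constraints having a Slater point. Its largest Hausdorff dimension is then
$$\min\{n-2,\ (n+p-4)/2,\ p-1\}.$$
This value is attained by points satisfying the Zangwill qualification. If $n\ge p$, it is also attained by a problem in which the generalized Abadie qualification holds at every Pareto minimum. For locally Lipschitz problems, at points with convex Dini derivatives and a strictly feasible direction, the set has zero $(p-1)$-dimensional measure if $n\le p+1$. If $n\ge p+2$, it can be almost the whole Pareto front.

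**Keywords.** Multiobjective optimization, constraint qualification, positive Lagrange multipliers, Dini derivative, proper efficiency, Hausdorff dimension.

**Mathematics Subject Classification.** 90C29, 90C46, 28A78.

## 1. Introduction

An objective whose multiplier vanishes takes no part in an optimality condition. Constraint qualifications for multiobjective problems are therefore designed to make all the objective multipliers positive. Maeda [12] achieved this for differentiable problems with his generalized Guignard qualification, and Preda and Chitescu [15] stated a directionally differentiable version.

Giorgi, Jiménez and Novo [6] showed that the latter statement is false. Their Example 4.2 has linear objectives, one convex constraint and a qualified Pareto minimum without positive multipliers. They recover the conclusion by assuming that $p$ cones $D_i$ generated by the subdifferentials are closed [6, Ths. 4.3 and 4.6]. The example concerns a single Pareto value. It leaves open whether closedness is needed only on a very thin part of the Pareto front.

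Later work treats locally Lipschitz data [7, 11], convex semi-infinite problems [8] and weakest qualifications for smooth problems [9, 18]. Two other kinds of results bear on our question. Arrow, Barankin and Blackwell [2] proved that the efficient points of a compact convex set which are supported by positive weights are dense among the efficient points. Borwein and Moors [3], and then Dinh and Pham [4], proved that the image of a fixed closed convex cone or set is closed for most linear maps. These results do not give the size of the exceptional set of a fixed problem, where the cones change from point to point. We know of no earlier estimate of its dimension.

In this paper we prove that for convex problems with a Slater point, $n\ge 2$ and $p\ge3$, the largest dimension of the set of exceptional values is
$$
d(n,p)=\begin{cases} n-2 & \text{if } n\le p,\\ p-\tfrac32 & \text{if } n=p+1,\\ p-1 & \text{if } n\ge p+2.\end{cases}
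$$
For differentiable objectives and $n\ge3$ it is $d(n-1,p)$, and linear objectives attain it. For instance, there is a problem in $\mathbb R^6$ with three linear objectives and one convex constraint in which the hypotheses of Preda and Chitescu hold at every Pareto minimum, while their conclusion fails on a two-dimensional set of values. In $\mathbb R^5$ the largest dimension is $3/2$. For locally Lipschitz problems we find the exact number of variables needed for failure at almost every value.

The upper bounds rest on Zajíček's description of the singularities of convex functions [20] and on a Sard type estimate. The examples use functions of the kind introduced by Whitney [19] and the self-affine sets of Bedford and McMullen [13]. The main step is to fit these into a convex problem without losing the qualification.

Section 2 fixes the notation and states the known results that we use. Section 3 contains the upper bounds, and Section 4 the problems that attain them.

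## 2. Notations and preliminaries

Inequalities between vectors are componentwise and $|\cdot|$ is the Euclidean norm. Hausdorff measure and dimension are denoted by $\mathcal H^d$ and $\dim_H$. The letter $c$ stands for positive constants that may change from line to line.

Let $n,p\ge2$. We consider
$$\text{(MOP)}\qquad \operatorname{Min}\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n:g(x)\le0\},$$
where $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz. The case $m=0$ is allowed. The problem is *convex* if all $f_i$ and $g_j$ are convex. Its *Pareto front* is the image under $f$ of the set of Pareto minima.

The Dini derivative is $Df(x_0,v)=\lim_{r\to0^+}(f(x_0+rv)-f(x_0))/r$. For locally Lipschitz functions it is also a Hadamard derivative. The Dini subdifferential of a scalar function is
$$\partial_D\Phi(x_0)=\{\xi:\langle\xi,v\rangle\le D\Phi(x_0,v)\ \forall v\}.$$
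We write $T(A,x_0)$ for the Bouligand tangent cone, and $Z(A,x_0)$ for the set of $v$ such that $x_0+rv\in A$ for all small $r>0$.

Given $x_0\in S$, let $J_0=\{j:g_j(x_0)=0\}$. As in [6], put
$$S^0=\{x\in S:f(x)\le f(x_0)\},\qquad S^i=\{x\in S:f_j(x)\le f_j(x_0)\ \forall j\ne i\},$$
$$C(S)=\{v:Dg_j(x_0,v)\le0\ \forall j\in J_0\},\qquad C(S^0)=\{v\in C(S):Df(x_0,v)\le0\}.$$
We work at points satisfying the following hypothesis.

**(H)** The functions $f_i$ and $g_j$, $j\in J_0$, are Dini differentiable at $x_0$ with convex derivatives, and some $v$ satisfies $Dg_j(x_0,v)<0$ for all $j\in J_0$.

The last requirement excludes failures that already occur with one objective. For a convex problem, (H) means that there is a Slater point, that is, a point with $g(x)<0$.

Under (H) we have
$$\operatorname{cl}Z(S^0,x_0)\subset T(S^0,x_0)\subset\bigcap_{i=1}^pT(S^i,x_0)\subset\bigcap_{i=1}^p\operatorname{cl}\operatorname{co}T(S^i,x_0)\subset C(S^0).$$
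The Zangwill (ZCQ), Abadie (ACQ), generalized Abadie (GACQ) and generalized Guignard (GGCQ) qualifications require the first, second, third and fourth set, respectively, to equal $C(S^0)$. The additional condition (H3) of [6] is automatic here.

**Definition 2.1.** Let $x_0\in S$ satisfy (H).

(a) $x_0$ is *KT-proper* if $Df(x_0,v)=0$ for all $v\in C(S^0)$.

(b) $x_0$ *has positive multipliers* if there are $\lambda>0$ and $\mu\ge0$ such that
$$\sum_{i=1}^p\lambda_iDf_i(x_0,v)+\sum_{j\in J_0}\mu_jDg_j(x_0,v)\ge0\qquad\forall v\in\mathbb R^n.\tag{1}$$

(c) $x_0$ is *exceptional* if it is a KT-proper local Pareto minimum without positive multipliers.

The set of exceptional points is denoted by $X$, and $Y=f(X)$ is the set of *exceptional values*.

By [6, Ths. 4.1 and 4.2], a local Pareto minimum satisfying (H) is KT-proper under GACQ, and also under GGCQ if $f$ is differentiable. Thus $X$ contains every point satisfying (H) at which [6, Th. 4.3] fails once closedness is omitted. For convex problems with a Slater point, $X$ consists of the Pareto minima that are proper in the sense of Kuhn and Tucker but not in that of Geoffrion [5].

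A map is *d.c.* if each component is locally a difference of convex functions. Compositions of d.c. maps are d.c. [10]. We shall use three further known results.

**Proposition 2.1** (Zajíček [20]). *Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and $0\le k<n$. The set $\{x:\dim\partial\Phi(x)\ge n-k\}$ is covered by the images of countably many d.c. maps $\mathbb R^k\to\mathbb R^n$.*

In particular, a d.c. map on $\mathbb R^k$ is differentiable outside a set of dimension at most $k-1$.

**Proposition 2.2** (Whitney extension, [17, Ch. VI, Th. 4]). *Let $Q\subset\mathbb R^q$ be compact and let $\kappa>1$ not be an integer. Suppose that $W:Q\to\mathbb R$ satisfies $|W(s)-W(s')|\le c|s-s'|^\kappa$. Then $W$ has an extension of class $C^{\lfloor\kappa\rfloor}$ to $\mathbb R^q$ such that $W(s)-W(s_0)=O(|s-s_0|^\kappa)$ as $s\to s_0$, for each $s_0\in Q$.*

**Proposition 2.3** (Bedford and McMullen, see [13]). *Let $M\ge R\ge2$ be integers. Suppose that $\mathcal D\subset\{0,\dots,M-1\}\times\{0,\dots,R-1\}$ has $k_1$ distinct second coordinates, each occurring $k_2$ times. Then*
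$$\dim_H\Big\{\sum_{k\ge1}(i_kM^{-k},j_kR^{-k}):(i_k,j_k)\in\mathcal D\Big\}=\frac{\log k_1}{\log R}+\frac{\log k_2}{\log M}.$$

## 3. Upper bounds for the set of exceptional values

Put $\Phi=f_1+\dots+f_p+\max\{0,g_1,\dots,g_m\}$. At a point satisfying (H), the function $D\Phi(x_0,\cdot)$ is sublinear, and
$$V(x_0)=\{v:D\Phi(x_0,v)+D\Phi(x_0,-v)=0\}$$
is the subspace orthogonal to $\partial_D\Phi(x_0)-\partial_D\Phi(x_0)$. Hence $\dim\partial_D\Phi(x_0)=n-\dim V(x_0)$.

**Lemma 3.1.** *Let $x_0\in X$ and $V=V(x_0)$.*

(a) *$Df(x_0,\cdot)$ is linear on $V$, with rank at most $p-2$.*

(b) *$\dim V\le n-2$. If $f$ is differentiable at $x_0$, then $\dim V\le n-3$.*

*Proof.* The set $K=Df(x_0,C(S))+\mathbb R^p_+$ is a convex cone. Since $x_0$ is KT-proper, $K\cap(-\mathbb R^p_+)=\{0\}$.

If $K$ were closed, strict separation from $\operatorname{co}\{-e_1,\dots,-e_p\}$ would give $\lambda>0$ with $\langle\lambda,Df(x_0,v)\rangle\ge0$ on $C(S)$. By (H) and [16, Th. 28.2], this would yield (1). So $K$ is not closed.

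The function $D\Phi(x_0,\cdot)$ is the sum of the sublinear functions $Df_i(x_0,\cdot)$ and
$$\gamma=\max\{0,\ Dg_j(x_0,\cdot):j\in J_0\}.$$
Each summand $\psi$ satisfies $\psi(v)+\psi(-v)\ge0$, so equality holds on $V$. It follows that $\psi(v'+v)=\psi(v')+\psi(v)$ for $v\in V$ and all $v'$. Moreover $\gamma=0$ on $V$, because $\gamma\ge0$. Thus $L=Df(x_0,V)$ is a subspace and
$$K=L+Df(x_0,C(S)\cap V^\perp)+\mathbb R^p_+.$$

If $\dim L\ge p-1$, then $K/L$ is a convex cone containing $0$ in a space of dimension at most one. Then $K$ is closed, and this contradiction proves (a).

If $\dim V^\perp\le1$, then $K$ is a union of at most two finitely generated cones. If $\dim V^\perp\le2$, the closed convex cone $C(S)\cap V^\perp$ is finitely generated, and so is $K$ when $Df(x_0,\cdot)$ is linear. In both cases $K$ would be closed, which proves (b). $\square$

**Lemma 3.2.** *Let $G:\mathbb R^k\to\mathbb R^n$ be locally Lipschitz, with $G(a)\in X$. If $G$ and $\Phi\circ G$ are differentiable at $a$, then $f\circ G$ is differentiable at $a$, with rank at most $p-2$.*

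*Proof.* The function $b\mapsto D\Phi(G(a),G'(a)b)=(\Phi\circ G)'(a)b$ is linear. Hence the range of $G'(a)$ lies in $V(G(a))$. By Lemma 3.1(a), the Dini derivative of $f\circ G$ at $a$ is linear, with rank at most $p-2$. It is a Fréchet derivative because $f\circ G$ is locally Lipschitz. $\square$

The next lemma adapts the usual covering proof of Sard's theorem. For curves, Pavlica [14] has a finer result.

**Lemma 3.3.** *Let $F:\mathbb R^k\to\mathbb R^p$ be d.c., and let $\Sigma$ be the set where $F$ is differentiable with rank at most $k-1$. Then $\dim_HF(\Sigma)\le k-\frac12$.*

*Proof.* It suffices to consider a compact cube $Q_0$ near which $F_i=\alpha_i-\beta_i$, with $\alpha_i,\beta_i$ convex and Lipschitz. Let $\Psi=\sum_i(\alpha_i+\beta_i)$. Divide $Q_0$ into cubes $Q$ with small side $h$ and centers $a_Q$, and set
$$\eta_Q=h^2+\sum_{j=1}^k\big[\Psi(a_Q+khe_j)+\Psi(a_Q-khe_j)-2\Psi(a_Q)\big].$$
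Then $h^2\le\eta_Q\le ch$. Along a row of cubes parallel to $e_j$, the $j$th brackets telescope to at most $2k$ first differences, each of size $O(h)$. There are $O(h^{1-k})$ rows, so
$$\sum_Q\eta_Q\le ch^{2-k}.\tag{2}$$

Subtract from each $\alpha_i$ and $\beta_i$ a supporting affine function at $a_Q$. The resulting convex functions take values in $[0,\eta_Q]$ at the points $a_Q\pm khe_j$, and hence on their convex hull. This hull contains the cube with center $a_Q$ and side $2h$. These functions are therefore $(c\eta_Q/h)$-Lipschitz near $Q$. For $a\in\Sigma\cap Q$ we obtain
$$|F(b)-F(a)-F'(a)(b-a)|\le c\eta_Q\qquad\forall b\in Q.$$

Thus, if $Q$ meets $\Sigma$, the set $F(Q)$ lies within $c\eta_Q$ of a $(k-1)$-dimensional disc of radius $ch$. It is covered by at most $c(h/\eta_Q)^{k-1}$ balls of radius $c\eta_Q$. By (2) and the Cauchy–Schwarz inequality, the $(k-\frac12)$th powers of all these radii have sum at most
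$$ch^{k-1}\sum_Q\eta_Q^{1/2}\le ch^{k-1}(h^{-k})^{1/2}(h^{2-k})^{1/2}=c.$$
Letting $h\to0$ gives $\mathcal H^{k-1/2}(F(\Sigma\cap Q_0))<\infty$. $\square$

**Theorem 3.1.** *Let (MOP) be convex and $p\ge3$. Then:*

(a) *$\mathcal H^{p-1}(Y)=0$;*

(b) *$\dim_HY\le d(n,p)$;*

(c) *if $f$ is differentiable and $n\ge3$, then $\dim_HY\le d(n-1,p)$.*

*Proof.* (a) Fix a closed ball $B$ that meets $S$. The set $U=f(S\cap B)+\mathbb R^p_+$ is closed and convex, with nonempty interior. Let $Y_i$ be the set of minimal points $y$ of $U$ such that $y+re_i\in\operatorname{bd}U$ for all $r\in[0,1]$.

The set $Y_i$ is bounded. It is Borel, since for each $\varepsilon>0$ the points $y\in U$ admitting $y'\in U$ with $y'\le y$ and $|y-y'|\ge\varepsilon$ form a closed set. By minimality, the translates $Y_i+re_i$, $0\le r\le1$, are pairwise disjoint. They lie in a bounded part of $\operatorname{bd}U$, which has finite $\mathcal H^{p-1}$ measure. Hence $\mathcal H^{p-1}(Y_i)=0$.

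Let $x\in X\cap B$. By convexity $x$ is a global Pareto minimum, so it minimizes $\langle\lambda,f\rangle$ on $S$ for some nonzero $\lambda\ge0$. If $\lambda>0$, the Slater point would give (1). Hence some $\lambda_i$ vanishes, and then $f(x)\in Y_i$. Countably many balls cover $X$, and (a) follows.

(b), (c) Put $k=n-2$ in case (b) and $k=n-3$ in case (c). By Lemma 3.1(b) and Proposition 2.1, $X$ is covered by the images of countably many d.c. maps $G:\mathbb R^k\to\mathbb R^n$. Therefore $\dim_HY\le k$. Together with (a), this settles every case except $k=p-1$.

In that case, $G$ and $\Phi\circ G$ are differentiable outside a set of dimension at most $p-2$. The image of this set under $f\circ G$ also has dimension at most $p-2$. By Lemmas 3.2 and 3.3, the image of the remaining points of $G^{-1}(X)$ has dimension at most $p-\frac32$. $\square$

**Remark 3.1.** For a convex problem with $p=2$, the proof of (a) shows that an exceptional point minimizes one of the two objectives. So $Y$ has at most two elements.

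Without convexity, the conclusion of (a) survives if there are few variables. The covering argument below is a standard one for singular sets; compare [1].

**Theorem 3.2.** *Let (MOP) be locally Lipschitz. Suppose that $n\le p+1$, or that $f$ is differentiable and $n\le p+2$. Then $\mathcal H^{p-1}(Y)=0$.*

*Proof.* Let $x\in X$ and $k=\dim V(x)$. By Lemma 3.1(b), $k\le p-1$. Split the coordinates as $x=(a,b)\in\mathbb R^k\times\mathbb R^{n-k}$ so that $V(x)$ meets $\{0\}\times\mathbb R^{n-k}$ only at $0$.

The projection of $\partial_D\Phi(x)$ on the second factor then has an interior point $\xi$ with rational coordinates. By Hadamard differentiability, there is an integer $N$ such that
$$\Phi(x')-\Phi(x)-\langle\xi,b'-b\rangle\ge N^{-1}|b'-b|-N|a'-a|\tag{3}$$
whenever $x'=(a',b')$ and $|x'-x|\le1/N$.

Divide $X$ into countably many pieces on which the splitting, $\xi$ and $N$ are fixed, each of diameter at most $1/N$. For two points in one piece, adding the two inequalities (3) gives $|b'-b|\le N^2|a'-a|$. So each piece lies in the image of a Lipschitz map $G:\mathbb R^k\to\mathbb R^n$.

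If $k<p-1$, the image of the piece under $f$ is $\mathcal H^{p-1}$-null. If $k=p-1$, Rademacher's theorem and Lemma 3.2 show that $f\circ G$ has rank less than $k$ almost everywhere on $G^{-1}(X)$. The area formula gives the same conclusion. $\square$

## 4. Problems attaining the bounds

We first show how to pass from an unconstrained problem to one with linear objectives and one more variable.

**Lemma 4.1.** *Consider the unconstrained problem with $f(x)=\Lambda x+u(x)\zeta$, where $\Lambda$ is linear, $u$ is a locally Lipschitz scalar function and $\zeta\in\mathbb R^p_+\setminus\{0\}$. The Pareto minima of*
$$\operatorname{Min}\{\Lambda x+y\zeta:u(x)-y\le0\}\tag{4}$$
*are the points $(x_0,u(x_0))$ with $x_0$ a Pareto minimum of $f$.*

*If such an $x_0$ satisfies (H) and is KT-proper, the same is true of $(x_0,u(x_0))$. In that case, ZCQ, GACQ and the absence of positive multipliers each pass from $x_0$ to $(x_0,u(x_0))$.*

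*Proof.* A point with $y>u(x)$ is dominated by $(x,u(x))$, which gives the first assertion. Hypothesis (H) holds with the direction $(0,1)$.

Use tildes for problem (4). If $(v,\eta)\in C(\tilde S^0)$, then $Df(x_0,v)\le\Lambda v+\eta\zeta\le0$. KT-properness forces equality throughout. So the new point is KT-proper and
$$C(\tilde S^0)=\{(v,Du(x_0,v)):v\in C(S^0)\}.$$

For $0\le i\le p$, the set $\tilde S^i$ contains the graph of $u$ over $S^i$. This transfers GACQ. It also transfers ZCQ, since $f$ is constant on $S^0$ and hence $u$ agrees there with an affine function. Finally, inequality (1) for problem (4), evaluated at $(v,Du(x_0,v))$, gives (1) for $f$. $\square$

From now on we write
$$x=(t,s,w,z)\in\mathbb R^{p-2}\times\mathbb R^q\times\mathbb R\times\mathbb R,\qquad v=(v_t,v_s,v_w,v_z),$$
so that $n=p+q$. The sum of the coordinates of $t$ is denoted by $\mathbf 1\cdot t$. Our convex examples are unconstrained problems of the form
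$$f(x)=\big(t,\ u(x)-3\,\mathbf 1\cdot t,\ w\big).\tag{5}$$

**Lemma 4.2.** *Let $u$ be convex and 2-Lipschitz in $t$. Suppose that $u(x)\ge\varphi(t)$, where $\varphi$ is differentiable and $|\nabla\varphi|\le1$. Let $A_t$ be the set of points with first component $t$ at which equality holds. Suppose that each $A_t$ contains a point $x(t)$ such that*
$$v_t=0,\quad Du(x(t),v)\le0\quad\Longrightarrow\quad v_w\ge0.\tag{6}$$

(a) *Each $x(t)$ is a KT-proper Pareto minimum of (5), at which*
$$C(S^0)=\Gamma_t:=\{v:v_t=0,\ v_w=0,\ Du(x(t),v)\le0\}.$$

(b) *Suppose also that, for all $t$, the point $x(t)$ is the only minimizer of $w$ on $A_t$ and $\Gamma_t\subset T(A_t,x(t))$. Then GACQ holds at every Pareto minimum.*

*Proof.* (a) Let $v\in C(S^0)$ at $x(t)$. Then $v_t\le0$ and
$$Du(x(t),v)\ge\langle\nabla\varphi(t),v_t\rangle\ge\mathbf 1\cdot v_t.$$
Consequently $0\ge Df_{p-1}(x(t),v)\ge-2\,\mathbf 1\cdot v_t\ge0$. So $v_t=0$ and $Du(x(t),v)=0$. Since $v_w\le0$, (6) gives $v_w=0$. This proves KT-properness and the formula for $C(S^0)$.

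If $f(x)\le f(x(t))$, convexity gives $x-x(t)\in C(S^0)$ and
$$f(x)\ge f(x(t))+Df(x(t),x-x(t))=f(x(t)).$$
Thus $x(t)$ is a Pareto minimum.

(b) Let $x$ be a Pareto minimum with first component $t$, and let $v\in C(S^0)$ at $x$. We show that $v\in T(S^i,x)$ for each $i$.

For $i\le p-2$ and $\varepsilon>0$, we have $Df_{p-1}(x,v+\varepsilon e_i)\le-\varepsilon$. The other objectives are linear, so $v+\varepsilon e_i\in Z(S^i,x)$. For $i=p-1$, linearity gives $v\in Z(S^i,x)$ directly.

Let $i=p$. If $x\notin A_t$, then $v'=x(t)-x$ satisfies $v'_t=0$ and $Du(x,v')<0$. Hence $v+\varepsilon v'\in Z(S^p,x)$ for all $\varepsilon>0$. If $x\in A_t$, Pareto minimality forces $x=x(t)$. Then $v\in\Gamma_t\subset T(A_t,x)\subset T(S^p,x)$. $\square$

The next lemma provides a very irregular function $\omega$ whose irregular increments are small compared with the squared increments of an auxiliary map $\sigma$.

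**Lemma 4.3.** *For each $q\ge1$ there are bounded continuous maps $\sigma:\mathbb R\to\mathbb R^q$ and $\omega:\mathbb R\to\mathbb R$ with the following properties.*

(a) *For each $t_0$, either $\omega$ is $C^2$ near $t_0$, or*
$$\omega(t)-\omega(t_0)=o(|\sigma(t)-\sigma(t_0)|^2)\qquad(t\to t_0).$$

(b) *The graph of $\omega$ over*
$$E=\Big\{t_0:\liminf_{t\to t_0}\frac{\omega(t)-\omega(t_0)}{|t-t_0|}=-\infty\Big\}$$
*has dimension at least $1+\frac12\min\{q,2\}$.*

*Proof.* We may assume $q\le2$, since zero coordinates can be appended to $\sigma$. For an integer $N\ge4$, put $R=5N^2$ and $M=2N^N>R$. Given $b\in\{0,\dots,N^N-1\}$, let $\nu(b)$ be its remainder modulo $N^q$. Let $a(b)\in\{0,\dots,N-1\}^q$ list the digits of $\nu(b)$ in base $N$. To each sequence $(b_k)_{k\ge1}$ associate
$$t=\sum_k\frac{2b_k}{M^k},\qquad s=\sum_k\frac{2a(b_k)}{(2N)^k},\qquad w=\sum_k\frac{2\nu(b_k)}{R^k}.$$
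Let $P_N\subset[0,1)$ and $Q_N\subset[0,1)^q$ be the compact sets of the resulting $t$ and $s$.

All digits are even and do not exceed the base minus two. So two expansions that first differ in place $k$ are at distance at least $(\text{base})^{-k}$. Therefore $s=\sigma_N(t)$ is a continuous function on $P_N$, and $w=W_N(s)$ is a function on $Q_N$ with
$$|W_N(s)-W_N(s')|\le R|s-s'|^\kappa,\qquad\kappa=\frac{\log R}{\log(2N)}\in(2,3).$$

Extend $W_N$ by Proposition 2.2. After composing with a smooth bounded function equal to the identity on $[0,1]$, we may assume $|W_N|\le2$. Extend $\sigma_N$ continuously, by zero outside $(0,1)$ and affinely on each component of $(0,1)\setminus P_N$. Put $\omega_N=W_N\circ\sigma_N$. Since $0\in Q_N$ and $W_N(0)=0$, the function $\omega_N$ vanishes outside $(0,1)$.

For each $t_0$, either $\sigma_N$ is affine near $t_0$ or $\sigma_N(t_0)\in Q_N$. So the pair $(\sigma_N,\omega_N)$ satisfies (a).

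By Proposition 2.3, the graph of $\omega_N$ over $P_N$ has dimension
$$\delta_N=\frac{q\log N}{\log(5N^2)}+\frac{(N-q)\log N}{\log(2N^N)},$$
which tends to $1+q/2$ as $N\to\infty$.

If $\nu(b_k)\ne0$, replacing $b_k$ by $b_k-1$ lowers $t$ by $2M^{-k}$ and $w$ by $2R^{-k}$. Since $M>R$, the lower limit in (b) is $-\infty$ whenever $\nu(b_k)\ne0$ for infinitely many $k$. The other points of $P_N$ give only countably many values of $w$, so their part of the graph has dimension at most one. Removing it does not change the dimension once $\delta_N>1$.

It remains to place these pairs on separate intervals:
$$\sigma(t)=\sum_{N\ge4}\sigma_N(t-2N),\qquad\omega(t)=\sum_{N\ge4}\omega_N(t-2N).\qquad\square$$

**Theorem 4.1.** *Let $n\ge2$ and $p\ge3$.*

(a) *There is an unconstrained convex problem on $\mathbb R^n$, with all objectives but one linear, in which the exceptional points satisfying ZCQ have an image of dimension $d(n,p)$.*

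(b) *If $n\ge p$, there is an unconstrained convex problem on $\mathbb R^n$, with all objectives but one linear, in which GACQ holds at every Pareto minimum and $\dim_HY=d(n,p)$.*

(c) *The conclusions of (a), and of (b) when $n\ge p$, are also attained on $\mathbb R^{n+1}$, with the same value $d(n,p)$, by linear objectives and one convex constraint having a Slater point.*

*Proof.* In view of Theorem 3.1, only the lower bounds on the dimension need proof. Part (c) will follow from Lemma 4.1. We use a parameter $\theta$, with $\theta=0$ for (a) and $\theta=1$ for (b).

**1. The case $n\le p$.** Suppose first that $n=p$, so that $q=0$. In this step we also allow $n=p=2$. Take $\varphi=0$ and
$$u(x)=\sqrt{\min\{w,0\}^2+z^2}-z+\theta\max\{z^2-w,0\}^2.$$
This function is convex and nonnegative, and $A_t=\{(t,w,z):z\ge0,\ w\ge\theta z^2\}$. At $x(t)=(t,0,0)$,
$$Du(x(t),v)=\sqrt{\min\{v_w,0\}^2+v_z^2}-v_z.$$
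Thus (6) holds and $\Gamma_t=\{v:v_t=0,\ v_w=0,\ v_z\ge0\}$. If $\theta=0$, then $\Gamma_t\subset Z(S^0,x(t))$, so ZCQ holds. If $\theta=1$, Lemma 4.2(b) applies.

Taking $v_t=0$, $v_w=-1$ and $v_z\to+\infty$ in (1) gives $\lambda_p\le0$. So every $x(t)$ is exceptional, and the values $f(x(t))$ form a subspace of dimension $n-2$.

If $n<p$, take this problem with $n$ objectives and $\theta=0$, and append $p-n$ zero objectives. This changes neither $S^0$, nor $C(S^0)$, nor the existence of positive multipliers.

**2. Construction for $n>p$.** Let $q=n-p$. Take $\sigma$ and $\omega$ from Lemma 4.3, and regard them as functions of $t\in\mathbb R^{p-2}$ through its first coordinate. Put
$$\varphi(t)=\sqrt{1+|t|^2},\qquad x(t)=\big(t,\sigma(t),\omega(t),|\sigma(t)|^2\big),$$
$$\ell_t(s,z)=z-|s|^2+|s-\sigma(t)|^2.$$
The function $\ell_t$ is affine in $(s,z)$ and vanishes at $x(t)$. Define
$$A_t=\big\{(t,s,w,z):\ 2|s-\sigma(t)|^2\le\ell_t\le1,\quad\theta\ell_t^2\le w-\omega(t)\le1\big\}.$$
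In the affine coordinates $(s-\sigma(t),\,w-\omega(t),\,\ell_t)$ this is a fixed compact convex set. Therefore $A_t$ depends continuously on $t$ in the Hausdorff metric, and its $(s,w,z)$ components are bounded uniformly in $t$. Let $A=\bigcup_tA_t$.

Call a function on $\mathbb R^n$ *admissible* if it is convex, 2-Lipschitz and at most $\varphi(t)$ on $A$. Let $u$ be the supremum of the admissible functions. Every tangent affine function of $\varphi$ is admissible. Hence $u$ is finite, convex and 2-Lipschitz, and $u(x)\ge\varphi(t)$, with equality on $A$.

**3. A comparison inequality.** Fix $t_0$. Let $\tau$ be the tangent affine function of $\varphi$ at $t_0$, and let $\Delta=\varphi-\tau$. The Hessian of $\varphi$ is positive definite, so by convexity
$$\Delta(t)\ge c\min\{|t-t_0|^2,\ |t-t_0|\}.\tag{7}$$

Let $\psi$ be a convex Lipschitz function with $\psi\le c\Delta$ on $A$. For large $c'$, the function $\tau+\psi/c'$ is admissible. Therefore
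$$\psi(x)\le c'\big(u(x)-\tau(t)\big)\qquad\forall x\in\mathbb R^n.\tag{8}$$

We first apply this to $\psi=\operatorname{dist}(\cdot,A_{t_0})-\varepsilon$, where $\varepsilon>0$. On $A_t$, this function is nonpositive when $t$ is near $t_0$, and is $O(1+|t-t_0|)$ for all $t$. By (7), $\psi\le c\Delta$ on $A$. If $x$ has first component $t_0$ and $u(x)=\varphi(t_0)$, then (8) gives $\operatorname{dist}(x,A_{t_0})\le\varepsilon$ for every $\varepsilon>0$. So the sets $A_t$ are exactly the equality sets of Lemma 4.2.

**4. Verification of (6).** On $A_t$ we have
$$\begin{aligned}\ell_{t_0}&=\ell_t-|s-\sigma(t)|^2+|s-\sigma(t_0)|^2\\&\ge|s-\sigma(t)|^2+|s-\sigma(t_0)|^2\ \ge\ \tfrac12|\sigma(t)-\sigma(t_0)|^2.\end{aligned}\tag{9}$$

Let $\beta=\nabla\omega(t_0)$ if $\omega$ is $C^2$ near $t_0$, and $\beta=0$ otherwise. For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for all $t$,
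$$\omega(t_0)+\langle\beta,t-t_0\rangle-\omega(t)\le\tfrac\varepsilon2|\sigma(t)-\sigma(t_0)|^2+c_\varepsilon\Delta(t).\tag{10}$$
Near $t_0$ this follows from Lemma 4.3(a) and (7). Away from $t_0$ it follows from (7) and the boundedness of $\omega$.

Since $w\ge\omega(t)$ on $A_t$, (9) and (10) show that (8) applies to the affine functions
$$-\ell_{t_0}\qquad\text{and}\qquad\omega(t_0)+\langle\beta,t-t_0\rangle-w-\varepsilon\ell_{t_0}.$$
Both vanish at $x(t_0)$, as does $u-\tau$. We may therefore take directional derivatives in (8) at that point.

Write $\ell'(v)=v_z-2\langle\sigma(t_0),v_s\rangle$. If $v_t=0$ and $Du(x(t_0),v)\le0$, we obtain
$$\ell'(v)\ge0,\qquad v_w+\varepsilon\ell'(v)\ge0.$$
Letting $\varepsilon\to0$ proves (6). We have also shown that
$$\Gamma_{t_0}\subset\{v:v_t=0,\ v_w=0,\ \ell'(v)\ge0\}.\tag{11}$$

**5. The qualifications.** The vectors with $\ell'(v)>0$ are dense in the right side of (11). For such a vector and small $r>0$,
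$$x(t_0)+rv+\big(0,0,\theta r^2\ell'(v)^2,0\big)\in A_{t_0}.$$

If $\theta=0$, these points belong to $S^0$. Hence $C(S^0)=\Gamma_{t_0}\subset\operatorname{cl}Z(S^0,x(t_0))$, which is ZCQ.

If $\theta=1$, they show that $\Gamma_{t_0}\subset T(A_{t_0},x(t_0))$. Moreover, on $A_{t_0}$ the equality $w=\omega(t_0)$ forces $\ell_{t_0}=0$ and $s=\sigma(t_0)$. So $x(t_0)$ is the only minimizer of $w$ there. By Lemma 4.2(b), GACQ holds at every Pareto minimum.

**6. The exceptional values.** Suppose that $x(t_0)$ has positive multipliers. By convexity it minimizes $\langle\lambda,f\rangle$ for some $\lambda>0$. Compare it with the points $x(t)$, whose values are
$$f(x(t))=\big(t,\ \varphi(t)-3\,\mathbf 1\cdot t,\ \omega(t)\big).$$
The first $p-1$ components are Lipschitz in $t$, and $\lambda_p>0$. Hence $\omega(t)\ge\omega(t_0)-c|t-t_0|$ for all $t$.

Consequently $x(t)$ is exceptional for every $t\in E\times\mathbb R^{p-3}$. The projection of the corresponding values on the coordinates $(t,w)$ is the product of $\mathbb R^{p-3}$ with the graph of $\omega$ over $E$. Its dimension is at least
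$$p-2+\tfrac12\min\{n-p,2\}=d(n,p).\qquad\square$$

**Remark 4.1.** In the problems of part (c), the objectives are linear and the constraint is convex. Since GACQ implies GGCQ, the problems obtained from (b) satisfy the hypotheses of [15, Th. 3.2], as listed in [6, Ex. 4.2], at every Pareto minimum.

Finally we show that the thresholds in Theorem 3.2 are exact, and that Theorem 3.1(a) does not extend to locally Lipschitz problems.

**Theorem 4.2.** *Let $p\ge2$ and $n\ge p+2$. There is an unconstrained locally Lipschitz problem on $\mathbb R^n$ such that:*

(a) *its Pareto front is a bi-Lipschitz image of $\mathbb R^{p-1}$;*

(b) *$\mathcal H^{p-1}$-almost every point of the front is the value of an exceptional point satisfying ZCQ.*

*The same holds on $\mathbb R^{n+1}$ with linear objectives and one locally Lipschitz constraint.*

*Proof.* For sequences of pairs $a_k=(a_{k1},a_{k2})\in\{0,\dots,15\}^2$, define
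$$W_0\Big(\sum_{k\ge1}2a_k32^{-k}\Big)=\sum_{k\ge1}(a_{k1}+16a_{k2})256^{-k}.$$
This maps a compact subset of $[0,1]^2$ onto $[0,1]$. As in Lemma 4.3, $|W_0(s)-W_0(s')|\le256|s-s'|^{8/5}$. Extend $W_0$ by Proposition 2.2. Let $\chi$ be smooth, equal to one near $[0,1]^2$ and supported in $(-1,2)^2$, and put
$$W(s)=\sum_{j\in\mathbb Z}\chi(s-3je_1)\big(W_0(s-3je_1)+j\big).$$
Regard $W$ as a $C^1$ function on $\mathbb R^q$, $q=n-p\ge2$, depending on the first two coordinates. For each $w_0\in\mathbb R$ there is $s_0$ such that
$$W(s)=w_0+O(|s-s_0|^{8/5})\qquad(s\to s_0).\tag{12}$$

Choose a measurable set $\Omega\subset\mathbb R$ such that both $\Omega$ and its complement meet every interval in positive measure. Let $\alpha$ be an indefinite integral of its characteristic function. Then $\alpha(w)$ is strictly increasing, $\alpha(w)-w$ is strictly decreasing, and $\alpha'\in\{0,1\}$ almost everywhere. Define
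$$\rho(x)=\max\Big\{0,\ \sqrt{(w-W(s))^2+z^2}-z-z^2\Big\},\qquad u(x)=\alpha(w)+\rho(x),$$
$$f(x)=\big(t,\ u(x)-\mathbf 1\cdot t,\ u(x)-w-\mathbf 1\cdot t\big).$$

(a) For fixed $(t,w)$, the minimum of $\rho$ is zero, because $W$ is onto. So the points
$$y(t,w)=\big(t,\ \alpha(w)-\mathbf 1\cdot t,\ \alpha(w)-w-\mathbf 1\cdot t\big)$$
are values of $f$, and $f(t,s,w,z)\ge y(t,w)$.

If $y(t',w')\le y(t,w)$, then $t'\le t$, $\alpha(w')\le\alpha(w)$ and $\alpha(w')-w'\le\alpha(w)-w$. Hence $w'=w$, and then $t'=t$. Thus the Pareto front is the range of $y$. This map is Lipschitz and has a linear left inverse.

(b) Let $\alpha'(w_0)\in\{0,1\}$, choose $s_0$ as in (12), and put $x_0=(t,s_0,w_0,0)$. Then $f(x_0)=y(t,w_0)$, and almost every point of the front is obtained in this way. By (12),
$$D\rho(x_0,v)=\sqrt{v_w^2+v_z^2}-v_z,$$
so (H) holds.

One of the last two objectives has derivative $D\rho(x_0,v)-\mathbf 1\cdot v_t$. Hence $v\in C(S^0)$ forces $v_t=0$ and $D\rho(x_0,v)=0$. It follows that
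$$C(S^0)=\{v:v_t=0,\ v_w=0,\ v_z\ge0\},$$
and that $x_0$ is KT-proper.

Let $v\in C(S^0)$ with $v_z>0$. For small $r>0$, (12) gives
$$\big(w_0-W(s_0+rv_s)\big)^2\le cr^{16/5}\le2(rv_z)^3.$$
Since $(z+z^2)^2\ge z^2+2z^3$, we get $\rho(x_0+rv)=0$. So $v\in Z(S^0,x_0)$, and ZCQ follows by taking closures.

Suppose that (1) holds. Take $v_t=0$ and $v_w=\pm1$, and let $v_z\to+\infty$. This gives
$$\lambda_{p-1}\alpha'(w_0)+\lambda_p(\alpha'(w_0)-1)=0.$$
One of $\lambda_{p-1}$ and $\lambda_p$ must therefore vanish, so $x_0$ is exceptional.

The last assertion follows from Lemma 4.1 with $\zeta=e_{p-1}+e_p$. $\square$

**Remark 4.2.** Our upper bounds do not cover nonlinear equality constraints or functions that are not locally Lipschitz, both of which are allowed in [6]. We have also not determined the sharp bounds for the intermediate class of quasiconvex problems.
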